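# TRAVELLING ALMOST OPTIMALLY: THE APPROXIMATE MASTER TOUR PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master tour for an instance of the travelling salesman problem induces an optimal tour on every subset of the cities. Deineko, Rudolf, and Woeginger proved that, for symmetric distances, master tours are characterized by the Kalmanson conditions and can be detected in polynomial time.

We extend both results to symmetric instances that need not have a master tour. The *regret* of a tour is its largest excess length per city over all subsets. We show that the largest violation of a Kalmanson condition determines the regret up to a factor of 8. We also compute, in $O(n^6)$ time, a tour whose regret is at most 56 times the minimum. No factor below $5/4$ is possible in polynomial time unless $\mathbf P=\mathbf{NP}$. Finally, for every fixed rational $\alpha>1$, it is $\Sigma_2\mathbf P$-complete to decide whether a finite metric has a tour that is within a factor $\alpha$ of optimal on every subset. Thus Papadimitriou's conjecture on master tours becomes true under any positive tolerance.

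**Key words.** travelling salesman problem, master tour, Kalmanson condition, universal tour, approximation algorithm, polynomial hierarchy

**AMS subject classifications.** 90C27, 68Q17, 68W25, 05C20

## 1. Introduction

An instance of the symmetric *travelling salesman problem* (TSP) consists of a set $I$ of $n\ge4$ cities and a symmetric rational matrix $C=(c_{ij})$. A *tour* is a cyclic arrangement of cities, and its length $c(\cdot)$ is the sum of the distances between consecutive cities. A tour $\pi$ of $I$ induces a tour $\pi[S]$ of each subset $S$ by skipping the other cities. Let $\operatorname{opt}(S)$ be the length of a shortest tour of $S$. Then $\pi$ is a *master tour* if $c(\pi[S])=\operatorname{opt}(S)$ for all $S$.

Papadimitriou [15] proposed the existence of a master tour as a candidate for a natural $\Sigma_2\mathbf P$-complete problem. Building on work of Kalmanson [9], Deineko, Rudolf, and Woeginger [4] showed instead that $\pi$ is a master tour exactly when the inequality

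$$\max\{c_{ij}+c_{k\ell},\ c_{i\ell}+c_{jk}\}\le c_{ik}+c_{j\ell}+\eta \tag{1.1}$$

holds with $\eta=0$ for all distinct cities $i,j,k,\ell$ that occur in this order on $\pi$. They detected such a tour in $O(n^2\log n)$ time, and Christopher, Farach, and Trick [3] reduced this to $O(n^2)$. Van Ee and Sitters [5] later proved that the problem is $\Delta_2\mathbf P$-complete if optimality is required only on a given list of subsets.

An arbitrarily small change of the distances can destroy all master tours, and then the recognition algorithms give no guarantee. We therefore consider two relaxations. The *regret* of $\pi$ is

$$\operatorname{reg}(\pi)=\max_{S\subseteq I,\ |S|\ge4}\frac{c(\pi[S])-\operatorname{opt}(S)}{|S|}.$$

For positive distances, $\pi$ is an *$\alpha$-master tour* if $c(\pi[S])\le\alpha\operatorname{opt}(S)$ for all $S$. The least such $\alpha$ is the competitive ratio of the *universal TSP*. Work on that problem, such as [7, 8], bounds the ratio over whole classes of metrics. Our concern is the best tour for a given instance.

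Let the *defect* $\operatorname{def}(\pi)$ be the least $\eta\ge0$ for which $\pi$ satisfies all inequalities (1.1). Our results for symmetric matrices are as follows.

1. Every tour satisfies $\frac14\operatorname{def}(\pi)\le\operatorname{reg}(\pi)\le2\operatorname{def}(\pi)$.
2. In $O(n^6)$ time one can find a tour whose defect is at most 7 times the minimum and whose regret is at most 56 times the minimum. Approximating the minimum regret within a factor below $5/4$ is NP-hard.
3. For every fixed rational $\alpha>1$, deciding whether a metric has an $\alpha$-master tour is $\Sigma_2\mathbf P$-complete. So is deciding whether it has a tour of regret at most $\rho$, for every fixed rational $\rho>0$.

The characterization and the polynomial solvability in [4] are the case of regret zero in (1) and (2), although our running time is larger. Result (3), together with [4], determines the complexity of the problem for every fixed rational tolerance.

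Several tools come from earlier work. Keijsper and Pendavingh [10] encoded quartet constraints on cyclic orders by linear equations over $\mathrm{GF}(2)$, and we use their encoding and their elimination procedure. In our setting a solution need not be a cyclic order. We round it by Quicksort, which Ailon, Charikar, and Newman [1] applied to tournaments for a different objective. The closest earlier approximation result is that of Chepoi and Seston [2], who treat the three-point Robinson conditions. A linear bound like the upper bound in (1) can also be derived from the work of Oda and Watanabe [13] on uncrossing convex tours. The gadget for (3) starts from a probabilistic argument of Nešetřil and Rödl [12]; see [11] for other uses of large girth in the complexity of ordering problems.

**Organization of the paper.** Section 2 fixes notation and lists the results that we quote. Section 3 analyzes Quicksort on tournaments that satisfy a relaxation of (1.1), and section 4 turns this analysis into an algorithm. Section 5 passes from defect to regret. Section 6 proves the $\Sigma_2\mathbf P$-completeness, and section 7 lists open questions.

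## 2. Definitions and preliminaries

Tours are identified under rotation and reversal. Once a starting city and a direction have been chosen, $x\prec y$ means that $x$ comes before $y$. A set of at most three cities has only one tour, so such sets can be ignored. Running times count arithmetic operations.

Put $c_{xx}=0$ for all $x$. For a chosen *root* city $z$, we use the customary reduced distances

$$e_{xy}=c_{xy}-c_{zx}-c_{zy}. \tag{2.1}$$

Then $e_{zx}=0$. Replacing $c$ by $e$ changes all three sums in (1.1) by the same amount, so it does not affect that inequality.

A *cycle of length* $s\ge2$ in a hypergraph consists of distinct vertices $v_1,\dots,v_s$ and distinct edges $E_1,\dots,E_s$ with $v_i\in E_i\cap E_{i+1}$, where indices are taken modulo $s$.

**PROPOSITION 2.1** (see [6, 12]). *For all $m,g\ge2$ there is $\gamma>0$ such that, for all large $\nu$, some $m$-uniform hypergraph has $\nu$ vertices, at least $\nu^{1+\gamma}$ edges, and no cycle of length at most $g$.*

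**PROPOSITION 2.2** (Opatrny [14]). *Given a set $X$ and a list of triples $(a,b,c)$ of distinct elements, it is NP-complete to decide whether some linear order of $X$ places $b$ between $a$ and $c$ for every listed triple.*

**PROPOSITION 2.3** (Stockmeyer [16]). *Given a formula $\Phi$ in conjunctive normal form and a subset of its variables, it is $\Sigma_2\mathbf P$-complete to decide whether some assignment to this subset has no extension satisfying $\Phi$.*

## 3. Combinatorial properties of feasible tournaments

Fix a root $z$ and let $J=I\setminus\{z\}$. We consider tournaments on $I$ in which $z\to x$ for all $x\in J$. Two disjoint pairs $\{i,k\}$ and $\{j,\ell\}$ *cross* if an odd number of the four arcs between them leave $\{i,k\}$. For $\eta\ge 0$, the tournament is *$\eta$-feasible* if (1.1) holds whenever $\{i,k\}$ and $\{j,\ell\}$ cross.

In a transitive tournament, two pairs cross exactly when they alternate. Hence a tour of defect $\eta$, started at $z$, gives an $\eta$-feasible tournament. This section proves an approximate converse. Throughout, an $\eta$-feasible tournament is fixed.

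**LEMMA 3.1.** *If $x\to y\to w$ in $J$, then $e_{xy},e_{yw}\le e_{xw}+\eta$. In particular, the three reduced distances in a directed triangle differ pairwise by at most $\eta$.*

*Proof.* The pairs $\{z,y\}$ and $\{x,w\}$ cross, and reduced distances from $z$ vanish. $\square$

A *pivot order* $\prec$ of $J$ is obtained as follows. Choose any city $p$ as the pivot. List its in-neighbours, ordered recursively, then $p$, and then its out-neighbours, ordered recursively.

For $x\prec y$, let $p(x,y)$ be the pivot of the last recursive call that contains both cities. Every call handles an interval of the final order. Therefore $p=p(x,y)$ satisfies $x\preceq p\preceq y$, and

$$u\to p\quad\text{if }x\preceq u\prec p,\qquad p\to u\quad\text{if }p\prec u\preceq y. \tag{3.1}$$

In particular, if $x\prec y$ but $y\to x$, then $x\prec p\prec y$ and $x\to p\to y\to x$ is a directed triangle.

Reversing all arcs inside $J$ preserves crossings, and the reverse of $\prec$ is a pivot order of the new tournament. The words "by symmetry" below refer to this operation. We use Lemma 3.1 and (3.1) without further reference.

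**LEMMA 3.2.** *If $x\prec y\prec w$ in a pivot order, then $e_{xy},e_{yw}\le e_{xw}+3\eta$.*

*Proof.* Let $p=p(x,w)$. The case $p=y$ is immediate, so by symmetry let $y\prec p\preceq w$. We have $e_{xp}\le e_{xw}+\eta$, and also $e_{pw}\le e_{xw}+\eta$ if $p\ne w$. If $y\to x$, put $r=p(x,y)$. In that case $x\to r\to y\to x$ and $r\to p$.

We first bound $e_{xy}$. If $x\to y$, the path $x\to y\to p$ gives $e_{xy}\le e_{xp}+\eta$. Otherwise, $e_{xy}\le e_{xr}+\eta\le e_{xp}+2\eta$. Either bound suffices.

Next we bound $e_{yw}$. If $w\to y$, then $p\neq w$, and the triangle $y\to p\to w\to y$ gives $e_{yw}\le e_{pw}+\eta\le e_{xw}+2\eta$. The case $x\to y\to w$ is immediate. This leaves $y\to w$ and $y\to x$. If $r\to w$, the paths $r\to y\to w$ and $x\to r\to w$ give

$$e_{yw}\le e_{rw}+\eta\le e_{xw}+2\eta.$$

If $w\to r$, then $p\ne w$, and the triangles $r\to y\to w\to r$ and $r\to p\to w\to r$ give

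$$e_{yw}\le e_{rw}+\eta\le e_{pw}+2\eta\le e_{xw}+3\eta.\qquad\square$$

**LEMMA 3.3.** *The tour consisting of $z$ followed by a pivot order of $J$ has defect at most $7\eta$.*

*Proof.* Lemma 3.2 settles the quadruples that contain $z$. Let $i\prec j\prec k\prec\ell$ lie in $J$. The same lemma gives

$$e_{ij},e_{jk}\le e_{ik}+3\eta,\qquad e_{jk},e_{k\ell}\le e_{j\ell}+3\eta. \tag{3.2}$$

Thus $e_{ij}+e_{k\ell}\le e_{ik}+e_{j\ell}+6\eta$, and it remains to prove

$$e_{i\ell}+e_{jk}\le e_{ik}+e_{j\ell}+7\eta. \tag{3.3}$$

By (3.2), a sufficient condition for (3.3) is

$$e_{i\ell}\le\max\{e_{ik},e_{j\ell}\}+4\eta. \tag{3.4}$$

We distinguish four cases.

(i) $\ell\to i$. Let $p=p(i,\ell)$, where by symmetry $p\preceq k$. The triangle $i\to p\to\ell\to i$ gives $e_{i\ell}\le e_{ip}+\eta$. Since $p=k$ or $i\to p\to k$, we have $e_{ip}\le e_{ik}+\eta$. So (3.4) holds.

(ii) $i\to\ell$, and $k\to i$ or $\ell\to j$. By symmetry let $k\to i$. The path $k\to i\to\ell$ and (3.2) give $e_{i\ell}\le e_{k\ell}+\eta\le e_{j\ell}+4\eta$. So (3.4) holds.

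(iii) $i\to\ell$, $i\to k$, $j\to\ell$, and $k\to j$. Now $\{i,j\}$ crosses $\{k,\ell\}$. Hence $e_{i\ell}+e_{jk}\le e_{ij}+e_{k\ell}+\eta$, and (3.2) yields (3.3).

(iv) All four arcs go from $\{i,j\}$ to $\{k,\ell\}$. If both or neither of the arcs $i\to j$ and $k\to\ell$ are present, then $\{i,k\}$ crosses $\{j,\ell\}$ and (3.3) holds. Otherwise, by symmetry, $j\to i$ and $k\to\ell$. Let $r=p(i,j)$, so that $i\to r\to j\to i$. There are three possibilities.

- If $\ell\to r$, use the path $i\to\ell\to r$, the triangle just mentioned, and the triangle $r\to j\to\ell\to r$. They give $e_{i\ell}\le e_{ir}+\eta\le e_{rj}+2\eta\le e_{j\ell}+3\eta$, so (3.4) holds.

- If $r\to\ell$ and $k\to r$, then $\{i,r\}$ crosses $\{k,\ell\}$. With the path $r\to j\to k$ this gives
$$e_{i\ell}+e_{jk}\le e_{i\ell}+e_{rk}+\eta\le e_{ir}+e_{k\ell}+2\eta.$$
Here $e_{ir}\le e_{ik}+3\eta$ by Lemma 3.2, and $e_{k\ell}\le e_{j\ell}+\eta$ because $j\to k\to\ell$. So (3.3) holds.

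- If $r\to\ell$ and $r\to k$, then $\{i,k\}$ crosses $\{r,\ell\}$, and $\{r,k\}$ crosses $\{j,\ell\}$. Therefore
$$e_{i\ell}+e_{rk}\le e_{ik}+e_{r\ell}+\eta,\qquad e_{r\ell}+e_{jk}\le e_{rk}+e_{j\ell}+\eta.$$
Adding these inequalities proves (3.3). $\square$

## 4. Computing a tour of small defect

### 4.1. Outline of the algorithm

Assign to any two disjoint pairs $\{i,k\}$ and $\{j,\ell\}$ a *weight*, namely the least $\eta\ge0$ for which (1.1) holds. A tournament is $\eta$-feasible exactly when no two pairs of weight greater than $\eta$ cross.

Represent each arc inside $J$ by a bit. The requirement that two pairs do not cross is then an affine equation over $\mathrm{GF}(2)$ in at most four bits. The algorithm has three steps.

- **(S1)** Sort these equations by nonincreasing weight.
- **(S2)** Take the longest initial segment of the list that has a solution, and compute a solution.
- **(S3)** Output $z$ followed by a pivot order of the resulting tournament.

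Let $\eta$ be the weight of the first equation outside the segment, or zero if there is none. The tournament found in (S2) is $\eta$-feasible. No tournament is $\eta'$-feasible for $0\le\eta'<\eta$, because it would solve a longer segment. Hence every tour has defect at least $\eta$, while the output has defect at most $7\eta$ by Lemma 3.3.

### 4.2. Implementation of the algorithm

Steps (S1) and (S3) take $O(n^4\log n)$ time. For (S2) we proceed as in [10]. We process the equations in order and store each bit as an affine function of at most $n^2$ free parameters. Substituting these functions into an equation takes $O(n^2)$ time. The equation is then either redundant, or contradictory, or it eliminates a parameter. An elimination takes $O(n^4)$ time. There are $O(n^4)$ equations and at most $n^2$ eliminations. This proves the following theorem.

**THEOREM 4.1.** *For every symmetric $n\times n$ matrix, a tour $\pi$ with $\operatorname{def}(\pi)\le7\min_\sigma\operatorname{def}(\sigma)$ can be computed in $O(n^6)$ time.*

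## 5. Tours of small regret in polynomial time

We now show that subsets of four cities control the regret on all subsets.

**THEOREM 5.1.** *For every symmetric matrix and every tour $\pi$,*
$$\tfrac14\operatorname{def}(\pi)\le\operatorname{reg}(\pi)\le2\operatorname{def}(\pi).$$

*Proof.* For $i\prec j\prec k\prec\ell$ on $\pi$, put $A=c_{ij}+c_{k\ell}$, $B=c_{i\ell}+c_{jk}$, and $D=c_{ik}+c_{j\ell}$. The induced tour has length $A+B$, and the other two tours of these cities have lengths $A+D$ and $B+D$. Hence

$$\operatorname{def}(\pi)=\max_{|S|=4}\bigl(c(\pi[S])-\operatorname{opt}(S)\bigr), \tag{5.1}$$

which gives the lower bound.

For the upper bound let $\eta=\operatorname{def}(\pi)$. Rename the cities of a set $S$ so that $\pi[S]=\langle z,1,\dots,m\rangle$, and use $z$ as the root in (2.1). Deleting $z$ from a tour of $S$ leaves a Hamiltonian path $P$ on $\{1,\dots,m\}$, and the tour has length $e(P)+2\sum_{x=1}^m c_{zx}$. It therefore suffices to compare the reduced lengths of such paths.

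By (1.1), $e_{xy},e_{yw}\le e_{xw}+\eta$ for $x<y<w$. Applying this at most twice gives

$$e_{i,i+1}\le e_{xw}+2\eta\qquad\text{whenever }x\le i<w. \tag{5.2}$$

In this situation we say that the edge $xw$ *covers* the gap $(i,i+1)$. Any $t$ gaps divide $\{1,\dots,m\}$ into $t+1$ intervals. Since $P$ is connected, at least $t$ of its edges cover one of these gaps. By Hall's theorem, the $m-1$ gaps can be matched to the $m-1$ edges of $P$ so that each gap is covered by its partner. Summing (5.2), with $P$ taken from an optimal tour, yields

$$c(\pi[S])\le\operatorname{opt}(S)+2\eta(|S|-2).\qquad\square$$

**THEOREM 5.2.** *For every symmetric $n\times n$ matrix, a tour $\pi$ with $\operatorname{reg}(\pi)\le56\min_\sigma\operatorname{reg}(\sigma)$ can be computed in $O(n^6)$ time. If all distances lie in $[1,\Delta]$ and a $(1+\varepsilon)$-master tour exists, then $\pi$ is a $(1+56\Delta\varepsilon)$-master tour.*

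*Proof.* Take $\pi$ from Theorem 4.1. For every tour $\sigma$,
$$\operatorname{reg}(\pi)\le2\operatorname{def}(\pi)\le14\operatorname{def}(\sigma)\le56\operatorname{reg}(\sigma).$$
Under the additional assumptions, (5.1) provides a tour $\sigma$ with $\operatorname{def}(\sigma)\le4\Delta\varepsilon$. Then $\operatorname{reg}(\pi)\le56\Delta\varepsilon$, and the claim follows from $\operatorname{opt}(S)\ge|S|$. $\square$

The factor cannot be brought arbitrarily close to one.

**THEOREM 5.3.** *Let $\beta<5/4$. Unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm always finds a tour whose regret is at most $\beta$ times the minimum, even for metrics.*

*Proof.* Take an instance of Proposition 2.2 in which $|X|\ge4$ and every element occurs in a triple. Add a new element $o$. For each triple, choose one further element of $X$. Among the tours of these four elements and $o$, call those *forbidden* that violate the triple when started at $o$. Solutions of the instance correspond to tours of $X\cup\{o\}$ that induce no forbidden tour.

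For each forbidden tour create a *pentagon* of five new cities, whose *types* are the five elements in that cyclic order. Two cities of equal type have distance 1. The sides of a pentagon have length 18 and its diagonals have length 16. All other distances are 17. Adding 18 to all off-diagonal entries gives a metric with the same regrets.

Suppose that some type does not form an interval of a tour. Then two cities of this type alternate with two cities of other types. On these four cities the induced length is at least 64 and the optimum is at most 55, so the regret exceeds 2. If all types form intervals but their order induces a forbidden tour, the corresponding pentagon has excess 10, so the regret is at least 2. Thus any tour of regret below 2 yields a solution.

Conversely, given a solution, let $\pi$ list the types as intervals in the corresponding order. For every $S$, the tour $\pi[S]$ minimizes the number of changes of type. Its excess is therefore at most the number of sides in $\pi[S]$ plus the number of diagonals in an optimal tour. If $S$ is not a pentagon, then a pentagon meeting $S$ in $j\ge1$ cities contributes at most $2(j-1)\le8j/5$ to this count. If $S$ is a pentagon, then $\pi[S]$ uses at most three sides, and the count is at most 8. Hence $\operatorname{reg}(\pi)\le8/5$, and a $\beta$-approximation has regret below 2. $\square$

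## 6. Approximate master tours and the polynomial hierarchy

In this section we prove the following theorem.

**THEOREM 6.1.** *Fix a rational $\alpha>1$. It is $\Sigma_2\mathbf P$-complete to decide whether a given finite metric has an $\alpha$-master tour. It is also $\Sigma_2\mathbf P$-complete to decide whether it has a tour of regret at most $\alpha-1$.*

Both problems ask for a tour that satisfies an inequality for every subset and every tour of that subset, so they lie in $\Sigma_2\mathbf P$. For hardness, fix an integer $q\ge\max\{3,\alpha+1\}$. We first pass to a problem about two graphs. We then build a gadget that prescribes the order of five vertices, and finally we encode a formula.

### 6.1. From pairs of graphs to metrics

Let $G$ and $H$ be graphs on the same $n$ vertices. The pair $(G,H)$ is *separated* if the ends of every $H$-edge have distance at least $q$ in $G$. A set $S$ is *critical* for a tour $\pi$ if $G[S]$ has a Hamiltonian cycle and all edges of $\pi[S]$ belong to $H$. A tour without critical sets is *safe*. In a separated pair the two graphs share no edge, so a critical set has at least five vertices.

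**LEMMA 6.2.** *From a separated pair one can compute in polynomial time a metric in which the following are equivalent for every tour $\pi$: it is safe; it is an $\alpha$-master tour; it has regret at most $\alpha-1$.*

*Proof.* Let $\theta=\frac12\min\{\alpha-1,1\}$ and $d_{uv}=\min\{\operatorname{dist}_G(u,v),\alpha-\theta\}$. Put $c_{uv}=\alpha+\theta/n$ for $uv\in H$, and $c_{uv}=d_{uv}$ otherwise. Since $d$ is a metric and $c\ge d$, the triangle inequality needs checking only for $uv\in H$. For any third vertex $w$,
$$c_{uw}+c_{wv}\ge\min\{q,\ \alpha-\theta+1\}\ge\alpha+\theta/n.$$
Edges of $G$ have length 1, and all other pairs have distance at least $1+\theta$.

Let $s=|S|$. If $S$ is critical, then $\operatorname{opt}(S)=s$ and $c(\pi[S])>\alpha s$, so both bounds fail. Otherwise there are two cases. If $\pi[S]$ has an edge outside $H$, then $c(\pi[S])\le\alpha s$ and $\operatorname{opt}(S)\ge s$. If $G[S]$ is not Hamiltonian, then $c(\pi[S])\le\alpha s+\theta$ and $\operatorname{opt}(S)\ge s+\theta$. In either case both bounds hold for $S$. $\square$

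### 6.2. A gadget that prescribes an order

Let $k=qb+1$ with an integer $b\ge q$. A *trap* on the tour $\langle v_0,\dots,v_{k-1}\rangle$ consists of the $H$-edges $v_iv_{i+1}$ and the $G$-edges $v_iv_{i+q}$, with indices modulo $k$. Since $qb\equiv-1\pmod k$, the $G$-edges form a single cycle, on which the ends of each $H$-edge have distance $b\ge q$. A safe tour cannot induce $\langle v_0,\dots,v_{k-1}\rangle$.

Let $T$ be the complete ordered $q^2$-ary tree of depth $q$. It has $q^{2q}$ leaves. Put
$$m=5q^{2q}+1,\qquad g=5|V(T)|+1.$$

**LEMMA 6.3.** *There is an $m$-uniform hypergraph $F$ with the following properties. It has no cycle of length at most $g$. Its vertices are partitioned into parts $P_1,\dots,P_m$, each of which meets every edge once. Every edge $E$ is labelled by a tour of $E$, and every tour of $V(F)$ induces on some edge the label of that edge.*

*Proof.* Take a hypergraph from Proposition 2.1. Under a random partition, the expected fraction of edges meeting all parts is $m!/m^m$. Fix a partition that achieves at least this fraction, and keep only these $\Omega(\nu^{1+\gamma})$ edges. As in [12], choose their labels independently and uniformly. The probability that some tour of $V(F)$ induces no label is at most
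$$\nu!\,(1-1/m!)^{\Omega(\nu^{1+\gamma})},$$
which is less than 1 for large $\nu$. $\square$

Call an edge of $F$ a *frame* if its label visits the parts in the order $P_1,\dots,P_m$, up to rotation and reversal. The *gadget* is built from $V(F)$ and five new *terminals* $t_1,\dots,t_5$ as follows.

- On every edge that is not a frame, place a trap on its label.
- For every frame take five copies of $T$. Identify their roots with $t_1,\dots,t_5$. Identify their leaves, from left to right, with the vertices of the frame in $P_1,\dots,P_{m-1}$. Their other nodes are new vertices.
- In each of these copies, for every nonleaf node $v$ with children $u_1,\dots,u_{q^2}$, place a trap on $\langle v,u_1,\dots,u_{q^2}\rangle$.

Any two traps share at most one vertex. The gadget depends only on $q$, so it is a fixed finite object in our reduction.

**LEMMA 6.4.** *The gadget has the following properties.*

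(i) *Every safe tour induces $\langle t_1,\dots,t_5\rangle$ on the terminals.*

(ii) *A cycle of $G\cup H$ that has length at most $g$ and avoids the terminals lies in one trap.*

(iii) *The gadget is separated, and distinct terminals have distance at least $2q$ in $G\cup H$.*

*Proof.* (i) By Lemma 6.3, a safe tour induces the label of some edge, and this edge must be a frame. Choose the start and the direction so that its vertices appear in the order $P_1,\dots,P_m$.

We claim that every node of its five trees lies weakly between its leftmost and its rightmost leaf. Proceed upward from the leaves. By induction, the children of a node $v$ satisfy $u_1\prec\dots\prec u_{q^2}$. If $v$ preceded $u_1$ or followed $u_{q^2}$, the trap on $v$ and its children would be critical. This proves the claim, and hence $t_1\prec\dots\prec t_5$.

(ii) Group the traps by the edge of $F$ for which they were created. Apart from terminals, different groups share only vertices of their edges of $F$. Suppose that the cycle uses several groups. It changes groups at no more than $g$ vertices, and these are distinct. The changes trace a closed trail in the vertex–edge incidence graph of $F$. This trail contains a cycle of $F$ of length at most $g$, which is impossible.

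So the cycle stays in one group. A group is either a single trap or a family of traps glued at single vertices along a forest. Hence the cycle stays in one trap.

(iii) Give each tree node its depth, and give all vertices of $F$ depth $q$. An edge of $G\cup H$ changes the depth by at most one. A path between distinct terminals must meet $V(F)$, so it has length at least $2q$.

A cycle of length at most $q$ through a terminal cannot reach $V(F)$. Outside $V(F)$ the traps are glued along a forest, so this cycle lies in one trap. Together with (ii), this shows that every cycle of length at most $q$ lies in one trap. An $H$-edge and a $G$-path of length less than $q$ between its ends would form such a cycle. But each trap is separated. $\square$

### 6.3. The reduction

Take an instance of Proposition 2.3 with variables $x_0,\dots,x_{N-1}$ and nonempty clauses $K_1,\dots,K_h$. Let $A$ be the index set of the distinguished variables. By renumbering, adding unused variables, and repeating clauses, we may assume the following: $N\ge3$ and $h\ge q$; every $i\in A$ is divisible by 3 and satisfies $i+2<N$; and for $i\in A$ the variables $x_{i+1},x_{i+2}$ do not occur in $\Phi$.

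Put $M=(h+1)N+1$. We create *layers* $X_0,\dots,X_{M-1}$ of vertices, indexed modulo $M$. If $t=jN+i$ with $0\le t<M$ and $0\le i<N$, then $X_t$ lies in *row* $j$ and *column* $i$. For $1\le j\le h$, let
$$X_t=\{(t,b,\lambda):\ b\in\{0,1\},\ \lambda\text{ is a literal of }K_j\text{ not made false by }x_i=b\}.$$
In the other rows let $X_t=\{(t,0),(t,1)\}$. The second coordinate of a vertex is its *value*. The edges between layers are defined by three rules, where $0\le t<M$.

- In $G$, join $u\in X_t$ to $w\in X_{t+N}$, unless $t+N<M$ and their values differ.
- In $H$, join $u\in X_t$ to $w\in X_{t+1}$, unless they lie in the same row and carry different literals, or $t\in A$ and $u$ has value 1.
- For $i\in A$, also join in $H$ the vertex $(i,1)$ to all of $X_{i+2}$, and all of $X_{i+1}$ to all of $X_{i+3}$.

For $a\in\{0,1\}^A$, let $\sigma_a$ be the order $X_0,\dots,X_{M-1}$ with $X_{i+1}$ and $X_{i+2}$ exchanged whenever $a_i=1$. A *transversal* consists of one vertex from each layer.

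**LEMMA 6.5.** *A transversal visited in the order $\sigma_a$ is critical if and only if its values are constant in each column, its literals are constant in each of the rows $1,\dots,h$, and its value in column $i$ is $a_i$ for all $i\in A$. The column values of such transversals are exactly the extensions of $a$ that satisfy $\Phi$.*

*Proof.* Since $\gcd(N,M)=1$, steps of size $N$ arrange the layers in a single cycle. A transversal is Hamiltonian in $G$ exactly when all $M$ edges along this cycle are present. This means that the values are constant in each column.

The rules for $H$ give the other two conditions. In particular, for $i\in A$ the step from $X_i$ to $X_{i+1}$ requires value 0, and the step from $X_i$ to $X_{i+2}$ requires value 1.

Finally, given the column values, a literal of $K_j$ is available throughout row $j$ exactly when it is true. $\square$

Add three vertices $o_1,o_2,o_3$. These and the vertices of the layers are the *main vertices*. Consider all $u\in X_s$ and $w\in X_t$ with $0\le s<t<M$, excluding the pairs $(s,t)=(i+1,i+2)$ with $i\in A$. For each such $u,w$, attach a new copy of the gadget with terminals $o_1,o_2,o_3,u,w$. This completes the pair $(G,H)$, and the construction takes polynomial time.

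**LEMMA 6.6.** *The pair $(G,H)$ is separated.*

*Proof.* Suppose that a $G$-path of length less than $q$ joins the ends of an $H$-edge. Together they have at most $q$ edges. By Lemma 6.4(iii), they do not lie in one gadget, and they contain no path through a gadget between two of its terminals. So they use only edges between layers.

The path shifts the layer index by $rN$ with $|r|<q$, whereas the $H$-edge shifts it by $\pm1$ or $\pm2$. These shifts are different modulo $M$, because $N\ge3$ and $(q-1)N+2<M$. $\square$

**LEMMA 6.7.** *The pair $(G,H)$ has a safe tour if and only if some $a\in\{0,1\}^A$ has no extension satisfying $\Phi$.*

*Proof.* (Only if): Start a safe tour at $o_1$ and direct it so that $o_2\prec o_3$. By Lemma 6.4(i), we have $u\prec w$ whenever $o_1,o_2,o_3,u,w$ are the terminals of a gadget. Set $a_i=1$ exactly when $(i+2,0)\prec(i+1,0)$.

If $a$ had a satisfying extension, we could choose one in which $x_{i+1}=x_{i+2}=0$ for all $i\in A$. A corresponding transversal would be visited in the order $\sigma_a$. It would be critical by Lemma 6.5, a contradiction.

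(If): Suppose that $a$ has no satisfying extension. List the main vertices by taking $o_1,o_2,o_3$ and then the layers in the order $\sigma_a$. The terminals of every gadget then appear in their prescribed order.

We expand each main vertex $t$ into an interval $B_t$, divided into *slots*. There is one slot for each node of $T$, followed by one extra slot. The nodes of $T$ are ordered recursively: first the subtree of the first child, then the node itself, and then the subtrees of the remaining children from left to right. The root slot contains only $t$.

If $t$ is the $r$th terminal of a gadget, then the nodes of the $r$th tree of each of its frames go to the corresponding slots of $B_t$. Here a leaf slot receives the whole part $P_i$ associated with that leaf. If $r=5$, the part $P_m$ goes to the extra slot. The order within a slot is arbitrary. Let $\pi$ be the resulting tour.

No trap is critical for $\pi$. Indeed, an edge of $F$ is visited in the order $P_1,\dots,P_m$, and a trap in a tree is visited in the order $u_1,v,u_2,\dots,u_{q^2}$.

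Suppose that some set $S$ is critical. A slot is an interval without $H$-edges, so it contains at most one vertex of $S$. We claim that

$$\text{if a main vertex }t\text{ is in }S,\text{ then no vertex of }S\text{ follows }t\text{ in }B_t. \tag{6.1}$$

Otherwise let $u$ be the first such vertex. Then $tu\in H$, so $u$ is the last of the children $u_1,\dots,u_{q^2}$ of $t$ in some copy of $T$. Let $w_1,\dots,w_{q^2}$ be the children of $u$. The neighbours of $u$ are

$$u_{q-1},\ u_{q^2-q},\ w_q,\ w_{q^2+1-q}\quad\text{in }G,\qquad\qquad t,\ u_{q^2-1},\ w_1,\ w_{q^2}\quad\text{in }H.$$

Since $q\ge3$, the first two $G$-neighbours lie between $t$ and $u$, so they are not in $S$. Hence $S$ contains one of the other two, and both of those lie strictly between $u$ and $w_{q^2}$. The successor of $u$ in $\pi[S]$ therefore also lies strictly between $u$ and $w_{q^2}$. No $H$-neighbour of $u$ lies there, which proves (6.1).

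The $G$-neighbours of a main vertex $t$ inside gadgets are children of the form $u_q$ or $u_{q^2+1-q}$, and these follow $t$ in $B_t$. By (6.1), the Hamiltonian cycle of $G[S]$ therefore consists either of nonterminal vertices of one gadget, or of main vertices only.

In the first case $|S|\le g$, since a gadget occupies $g$ slots. By Lemma 6.4(ii), $S$ is the vertex set of a trap, which we have excluded.

In the second case $S$ lies in the layers. Each layer is consecutive among the main vertices and contains no $H$-edge, so $S$ meets it at most once. A $G$-cycle with this property must go around the whole cycle of layers. Thus $S$ is a critical transversal visited in the order $\sigma_a$, contrary to Lemma 6.5. Hence $\pi$ is safe. $\square$

*Proof of Theorem 6.1.* Lemmas 6.2, 6.6, and 6.7 give a polynomial-time reduction from the problem in Proposition 2.3 to each of the two problems. $\square$

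## 7. Discussion

For symmetric distances, the four-city characterization of master tours survives in quantitative form, and the minimum regret can be approximated within a constant factor. Deciding whether a prescribed tolerance can be met is polynomial at tolerance zero and $\Sigma_2\mathbf P$-complete at every fixed positive rational tolerance. We close with three questions.

(1) What is the best approximation factor for the minimum regret? Unless $\mathbf P=\mathbf{NP}$, it lies between $5/4$ and 56.

(2) Can a constant factor be achieved in time close to the $O(n^2)$ of the exact case?

(3) For metrics, can the dependence on $\Delta$ be removed from the multiplicative guarantee in Theorem 5.2?
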